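\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The core of the graph energy game under replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what happens to the core of the graph energy game when each vertex of a fixed graph $G$, with at least one edge, is replaced by $k$ twins. The core contracts to the vertex energy. Magnified $k$ times, it decreases to the Voronoi cell of an explicit lattice, possibly of rank zero. Its diameter is $k^{-\alpha(G)+o(1)}$, where $\alpha(G)\in[1,2)$ is a rational number determined by the positive and negative eigenspaces of $G$. This exponent is $1$ for bipartite, nonsingular and integral graphs. However, it takes infinitely many values, and it equals $7/6$ for a graph on $19$ vertices.
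\end{abstract}

\maketitle

\section{Introduction}

This work concerns the effect of competition on the graph energy game of Arizmendi and Arizmendi \cite{AA}. The players of this game are the vertices of a graph $G$, and a coalition is worth the energy of the subgraph that it induces. The main theorem of \cite{AA} says that the vector $e$ of vertex energies, defined in \cite{AJ}, lies in the core.

The core contains other payoffs too, because a vertex which is hard to replace has room to bargain. So let us replace every vertex by $k$ twins. Twins are then paid equally in the core, which can therefore be seen as a polytope $\cC_k\subset\R^n$, where $n$ is the order of $G$. \emph{How much room for bargaining is left?} That is, what are the size and the shape of $\cC_k$? Throughout, $G$ is fixed and has at least one edge.

We first show that every $y\in\cC_k$ satisfies
$$|y_i-e_i|\leq(\sqrt k-\sqrt{k-1})^2\,e_i,$$
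where the constant, about $1/(4k)$, is the best one valid for all graphs. This gives a characterization of the vertex energy by two axioms. Next, the magnified cores $k(\cC_k-e)$ are nested, and they decrease to the Voronoi cell of a lattice. In particular the limit tiles its linear span by translations.

These facts suggest that the core always has diameter of order $1/k$. This is false, because the lattice can be trivial. The true speed is arithmetic. Let $R$ be the span of the entrywise products of an eigenvector with positive eigenvalue and one with negative eigenvalue. Our main result is that, as $k\to\infty$,
$$\diam\cC_k=k^{-\alpha(G)+o(1)},\qquad \alpha(G)=\min_U\frac{\dim U}{\dim(U\cap R)},$$
where $U$ runs over the rational subspaces of $\R^n$ with $U\cap R\neq0$. We prove that $1\leq\alpha(G)<2$, and that $\alpha(G)=1$ if $G$ is bipartite, nonsingular or integral. On the other hand, we exhibit a graph on $19$ vertices with $\alpha(G)=7/6$, and show that infinitely many exponents occur.

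The study of cores under replication goes back to Edgeworth and to Debreu and Scarf \cite{DS}. For concave homogeneous games, the identification of the limit with a gradient is classical \cite{Aubin}, and the bare convergence of $\cC_k$ to $e$ is an instance of this principle. As for the speed, Debreu \cite{Debreu} proved the bound $O(1/k)$ for regular smooth exchange economies, and Shapley \cite{Shapley} showed that in general convergence can be arbitrarily slow. For linear programming games the limit is often reached after finitely many steps \cite{Owen,SZ}; for the energy game this never happens. On the graph side, it is known that replication preserves vertex energies \cite{HMD,DKP}. We know of no earlier work on the core of the replicated energy game.

Section 2 collects notation and the classical theorems that we use. In Section 3 we prove the convergence and find the limit shape. In Section 4 we determine the speed and study the exponent. Section 5 contains the examples, and Section 6 some open questions.

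\section{Preliminaries}

\subsection{The energy game}

Let $G$ be a simple graph with vertices $v_1,\dots,v_n$, at least one edge, and adjacency matrix $A$. Its energy is $\E(G)=\Tr|A|$, where $|A|=(A^2)^{1/2}$, and the energy of $v_i$ is $e_i=|A|_{ii}$. In the \emph{energy game}, a set $S$ of vertices has value $w(S)=\E(G[S])$. The \emph{core} consists of the payoff vectors which distribute exactly $\E(G)$ and give at least $w(S)$ to each $S$.

We write $\one$ for the all-ones vector, $\one_i$ for the $i$-th basis vector, and $D_x$ for the diagonal matrix with diagonal $x$. Norms are Euclidean unless indicated. A subspace of $\R^n$ is \emph{rational} if it is spanned by rational vectors. Constants may depend on $G$, but never on $k$.

\subsection{Products of eigenvectors}

Write $A=A_+-A_-$ and $|A|=A_++A_-$. Let $X_\pm$ be the range of $A_\pm$, let $n_+=\dim X_+$, and let $X=X_+\oplus X_-$ be the range of $A$. We denote by $\circ$ the entrywise product of vectors or matrices. For two subspaces, $U\circ U'$ is the span of the products of their elements. Put
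$$R=X_+\circ X_-,\qquad W=X\circ X.$$
Then $W$ is rational and $R\subset W\cap\one^\perp$. Moreover,
\begin{equation}\label{dimR}
\dim R\geq n_+\geq1.
\end{equation}
Indeed, $A$ has zero diagonal, so $(A_\pm)_{ii}=e_i/2$, which is positive unless $v_i$ is isolated. Hence a generic $g\in X_-$ vanishes only at isolated vertices, and $f\mapsto f\circ g$ is injective on $X_+$.

Let $(u_a)$ be an orthonormal basis of $X$ with $Au_a=\lambda_au_a$. We will need the quadratic form
\begin{equation}\label{Q}
Q(z)=\sum_{\lambda_a>0>\lambda_b}\frac{2\lambda_a|\lambda_b|}{\lambda_a+|\lambda_b|}\ip{u_a\circ u_b}{z}^2.
\end{equation}
Its kernel is $R^\perp$, which contains $\one$. Thus, if $\pi$ is the orthogonal projection onto $R$, then $Q(z)$ lies between two positive multiples of $\|\pi z\|^2$.

\subsection{Pick functions}

The following is Nevanlinna's representation \cite[Section V.4]{Bhatia}, written in terms of the inverse of the usual variable of integration.

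\begin{prop}\label{Nev}
Let $\Psi$ be holomorphic on $\mathbb C\setminus[1,\infty)$ and real on $(-\infty,1)$, with $\Psi(0)=0$ and $\operatorname{Im}\Psi\geq0$ on the upper half-plane. Then there is a finite positive measure $\mu$ on $[0,1]$ such that $\Psi(t)=\int\frac{t}{1-st}\,d\mu(s)$.
\end{prop}

\subsection{Geometry of numbers}

Besides Minkowski's convex body theorem, we use three classical results.

\begin{prop}[Kronecker's theorem \cite{Cassels}]\label{Kron}
For any subspace $U\subset\R^n$, the closure of $\Z^n+U^\perp$ is the set of $x$ such that $\ip{q}{x}\in\Z$ for all $q\in U\cap\Z^n$.
\end{prop}

\begin{prop}[Khinchine's flatness theorem, see \cite{KL}]\label{Flat}
There is a constant $c_n$ with the following property. If a convex body $B\subset\R^n$ contains no integer point, then $\max_{x\in B}\ip qx-\min_{x\in B}\ip qx\leq c_n$ for some nonzero $q\in\Z^n$.
\end{prop}

\begin{prop}[Schmidt's subspace theorem \cite{Schmidt}]\label{Sub}
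Let $L_1,\dots,L_d$ be independent linear forms on $\R^d$ with real algebraic coefficients, and let $\eta>0$. All but finitely many $q\in\Z^d$ with $|L_1(q)\cdots L_d(q)|\leq\|q\|^{-\eta}$ lie in a finite union of proper rational subspaces.
\end{prop}

\section{The replicated energy game}

In this section we describe the core of the replicated game, first to leading order and then after magnification.

\subsection{Convergence to the vertex energy}

\begin{defi}
The \emph{$k$-th replica} of $G$ is the graph $G^{(k)}$ which has $k$ copies of each vertex, a copy of $v_i$ being adjacent to a copy of $v_j$ exactly when $v_i$ and $v_j$ are adjacent.
\end{defi}

For $x\in[0,\infty)^n$ put $F(x)=\Tr|D_x^{1/2}AD_x^{1/2}|$. This function is continuous and homogeneous of degree one. A coalition of $G^{(k)}$ with $m_i$ copies of $v_i$ has adjacency matrix $BAB^T$, where $B^TB=D_m$. Its value is therefore $F(m)$.

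\begin{lem}\label{equal}
A payoff is in the core of the energy game on $G^{(k)}$ if and only if, for each $i$, it pays all copies of $v_i$ the same amount $y_i$, and $y$ belongs to
$$\cC_k=\{y\in\R^n:\ \ip y\one=\E(G),\ \ip ym\geq F(m)\text{ for all }m\in\{0,\dots,k\}^n\}.$$
\end{lem}

\begin{proof}
Only equal treatment needs a proof, and we follow the idea of \cite{DS}. Call a coalition with one copy of each vertex a transversal. Every transversal has value $\E(G)$ and belongs to a partition of $G^{(k)}$ into $k$ transversals. The total to be distributed is $k\E(G)$, so a core payoff gives exactly $\E(G)$ to every transversal. Now compare two transversals which differ in one vertex.
\end{proof}

If $J$ is the $k\times k$ all-ones matrix, then $|A\otimes J|=|A|\otimes J$. So each copy of $v_i$ has energy $e_i$, as shown in \cite{HMD}, and the main theorem of \cite{AA} gives $e\in\cC_k$.

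\begin{thm}\label{uniform}
For all $k\geq1$, $y\in\cC_k$ and $1\leq i\leq n$,
$$|y_i-e_i|\leq(\sqrt k-\sqrt{k-1})^2\,e_i.$$
For $G=K_2$, equality is attained for every $k$.
\end{thm}

\begin{proof}
Let $s\geq0$ and $P=D_{\one_i}$. Since $PAP=0$, and since the operator norm of $\sgn(A)$ is one,
$$F(\one+(s-1)\one_i)=\Tr\bigl|A+(\sqrt s-1)(PA+AP)\bigr|\geq\E(G)+2(\sqrt s-1)e_i,$$
as one sees by taking the trace against $\sgn(A)$. Hence the coalition $k\one-\one_i$ gives the upper bound below, and for $k\geq2$ the coalition $(k-1)\one+\one_i$ gives the lower bound:
$$2\bigl(\sqrt{k(k-1)}-(k-1)\bigr)e_i\leq y_i\leq2\bigl(k-\sqrt{k(k-1)}\bigr)e_i.$$
For $k=1$ the lower bound is $y_i\geq F(\one_i)=0$. This is the stated inequality.

For $K_2$ we have $e=(1,1)$ and $F(m)=2\sqrt{m_1m_2}$. So $(1+\eta,1-\eta)\in\cC_k$ if and only if $|\eta|\leq(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ for all integers $0\leq a<b\leq k$. The strongest condition comes from $a=k-1$ and $b=k$.
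\end{proof}

Axioms for the vertex energy are asked for in \cite[Section 6]{AA}. Within the class of energy games, two are enough.

\begin{cor}
The vertex energy is the only rule which assigns to every graph a payoff in its core, and which always gives the copies of $v_i$ in $G^{(k)}$, together, $k$ times what it gives to $v_i$ in $G$.
\end{cor}

\begin{proof}
By Lemma \ref{equal}, the payoff of such a rule on $G$ lies in every $\cC_k$, so it is $e$. On a graph without edges the core is $\{0\}$. We saw above that the vertex energy has both properties.
\end{proof}

\subsection{The surplus of a coalition}

Let $\delta(x)=\ip ex-F(x)$ be the amount that the vertex energy pays a coalition above its value. The next lemma controls $\delta$ along an entire segment. Its proof adapts the method of analytic continuation from the theory of composite materials \cite{GP}.

\begin{lem}\label{integral}
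For each $z\in[0,1]^n$ there is a positive measure $\nu$ on $[0,1]$, of total mass $Q(z)$, such that
$$\delta(\one-tz)=t^2\int\frac{d\nu(s)}{1-st},\qquad0\leq t\leq1.$$
\end{lem}

\begin{proof}
For $t\in\mathbb C\setminus[1,\infty)$, let $M_t$ be the restriction of $A(I-tD_z)$ to the complexification of $X$, and put
$$\Gamma_t=\{a+b(1-t):\ a,b\geq0,\ a+b>0\}.$$
With the principal square root, $\Gamma_t/\sqrt{1-t}$ lies in the open right half-plane. Suppose that $M_tf=\lambda f$, where $f=Ag\neq0$. Multiplying by $g^*$ we get
$$\lambda\,g^*Ag=f^*(I-D_z)f+(1-t)f^*D_zf\in\Gamma_t.$$
As $g^*Ag$ is real, $\lambda\in\Gamma_t\cup(-\Gamma_t)$.

Let $\Phi(t)$ be the sum of the eigenvalues of $M_t$ in $\Gamma_t$ minus the sum of those in $-\Gamma_t$, with multiplicities. The matrix $M_t/\sqrt{1-t}$ never has an eigenvalue on the imaginary axis, so the two spectral projections, and hence $\Phi$, are holomorphic in $t$. Also $\Phi(t)\in\Gamma_t$, so $\operatorname{Im}\Phi(t)\leq0$ when $\operatorname{Im}t>0$. For real $t<1$ we have $\Phi(t)=F(\one-tz)$. Thus Proposition \ref{Nev} gives
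$$\E(G)-F(\one-tz)=\int\frac{t}{1-st}\,d\mu(s),\qquad t<1.$$

We compute the first two moments of $\mu$. In the basis $(u_a)$, the matrix $M_0$ is diagonal, and $M_t-M_0$ has entries $-t\lambda_aZ_{ab}$, where $Z_{ab}=\ip{u_a\circ u_b}z$. Since $\Tr M_t=0$, the number $\Phi(t)$ is twice the sum of the eigenvalues issuing from the positive $\lambda_a$. Second order perturbation theory for this sum \cite[Section II.2]{Kato} yields
\begin{align*}
\Phi(t)&=\E(G)-2t\sum_{\lambda_a>0}\lambda_aZ_{aa}+2t^2\sum_{\lambda_a>0>\lambda_b}\frac{\lambda_a\lambda_bZ_{ab}^2}{\lambda_a-\lambda_b}+O(t^3)\\
&=\E(G)-t\ip ez-t^2Q(z)+O(t^3).
\end{align*}
Hence $\int d\mu=\ip ez$ and $\int s\,d\mu=Q(z)$. The formula follows for $t<1$ with $d\nu=s\,d\mu$, and for $t=1$ by monotone convergence.
\end{proof}

\subsection{The limit shape}

Consider the magnified core $\cP_k=k(\cC_k-e)$. For $1\leq N\leq\infty$ we compare it with
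$$Y_N=\{y\in\R^n:\ \ip yz\leq Q(z)\text{ for all }z\in\Z^n\text{ with }\|z\|_\infty\leq N\}.$$
Taking $z=\pm\one$ shows that $Y_N\subset\one^\perp$.

\begin{prop}\label{nested}
We have $\cP_1\supset\cP_2\supset\cdots$ and $\bigcap_k\cP_k=Y_\infty$. Moreover $Y_k\subset\cP_k$ for all $k$, and $\cP_k\subset2Y_{k/4}$ for $k\geq4$.
\end{prop}

\begin{proof}
Write a coalition as $m=k\one-z$, and put $b_k(z)=k^2\delta(\one-z/k)$. Then
$$\cP_k=\{y\in\one^\perp:\ \ip yz\leq b_k(z)\text{ for all }z\in\{0,\dots,k\}^n\}.$$
Suppose that the entries of $z$ lie in $[0,a]$, where $0<a\leq k$. Lemma \ref{integral}, applied to $z/a$, gives $b_k(z)=\int(1-sa/k)^{-1}a^2\,d\nu(s)$. Here $a^2\nu$ has mass $Q(z)$ and does not depend on $k$. Therefore $b_k(z)$ decreases to $Q(z)$ as $k$ grows, and $b_k(z)\leq2Q(z)$ if $a\leq k/2$.

This proves that the $\cP_k$ are nested and that $Y_k\subset\cP_k$. For the other statements, note that adding a multiple of $\one$ to $z$ changes neither $Q(z)$ nor $\ip yz$ for $y\in\cP_k$. In this way any integer vector can be made nonnegative, and one with $\|z\|_\infty\leq k/4$ can be moved to an integer point of $[0,k/2]^n$.
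\end{proof}

Let $R_0$ be the span of the rational vectors in $R$, and let $\Lambda\subset R_0$ be the lattice dual to $R\cap\Z^n$. Define a symmetric operator $T$ on $R_0$ by
$$\ip{T\zeta}\zeta=\min_{\kappa\in R_0^\perp}Q(\zeta+\kappa).$$
It is positive definite, since the kernel of $Q$ is contained in $R_0^\perp$.

\begin{thm}\label{shape}
The polytopes $k(\cC_k-e)$ decrease, and converge in the Hausdorff metric, to the Voronoi cell of the lattice $2T\Lambda$ in $R_0$ for the norm $\ip{T^{-1}y}y^{1/2}$. In particular, $k\diam\cC_k$ decreases to a limit, which is positive if and only if $R$ contains a nonzero rational vector.
\end{thm}

\begin{proof}
Nested compact sets converge to their intersection, so we have to identify $Y_\infty$. Let $y\in Y_\infty$. Given $\kappa\in R^\perp$, let $z$ be a nearest integer point. Then $\ip y\kappa\leq Q(z-\kappa)+\ip y{\kappa-z}$, which is bounded independently of $\kappa$. Thus $y\in R$.

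Both sides of $\ip yz\leq Q(z)$ are now invariant under translation of $z$ by $R^\perp$. So this inequality holds on the closure of $\Z^n+R^\perp$, which is $\Lambda+R_0^\perp$ by Proposition \ref{Kron}. Taking small $z\in R_0^\perp$ gives $y\in R_0$. Minimizing over $R_0^\perp$, we obtain one inclusion in
$$Y_\infty=\{y\in R_0:\ \ip y\zeta\leq\ip{T\zeta}\zeta\text{ for all }\zeta\in\Lambda\}.$$
The other holds because $\Z^n\subset\Lambda+R_0^\perp$. Finally, $\ip y\zeta\leq\ip{T\zeta}\zeta$ says that $y$ is at least as close to $0$ as to $2T\zeta$ in the stated norm.
\end{proof}

\section{The speed of convergence}

If $Q$ vanishes in irrational directions, there are large integer vectors at which it is very small but not zero. The corresponding coalitions appear only as $k$ grows, and they keep cutting the magnified core. We now measure this effect.

\subsection{The replication exponent}

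\begin{defi}
The \emph{replication exponent} $\alpha(G)$ is the minimum of $\dim U/\dim(U\cap R)$ over the rational subspaces $U\subset\R^n$ with $U\cap R\neq0$.
\end{defi}

By \eqref{dimR} this is a well defined rational number. Clearly $\alpha(G)\geq1$, with equality if and only if $R$ contains a nonzero rational vector. Extremal ratios over rational subspaces are a familiar form for Diophantine exponents, see for instance \cite{ABRS}, and the next lemma is a standard use of the subspace theorem.

\begin{lem}\label{dioph}
Suppose that $\beta=\alpha(G)-1$ is positive, and let $\theta>1/\beta$. There is $c>0$ such that $\dist(q,R)\geq c\|q\|^{-\theta}$ for all nonzero $q\in\Z^n$.
\end{lem}

\begin{proof}
Since $R\cap\Z^n=0$, it is enough to show that $\dist(q,R)\leq\|q\|^{-\theta}$ has finitely many integer solutions. Otherwise, take a minimal rational subspace $U$ containing infinitely many. Put $d=\dim U$ and $r=\dim(U\cap R)$. Then $d>r$ and $d-r\geq\beta r$, so $r-\theta(d-r)<0$.

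The space $R$ is spanned by vectors with real algebraic entries. Hence, in a basis of the lattice $U\cap\Z^n$, we can choose independent linear forms $L_1,\dots,L_d$ on $U$ with real algebraic coefficients, the first $d-r$ of which vanish on $U\cap R$. These $d-r$ forms are $O(\dist(q,R))$ on $U$. So the solutions in $U$ satisfy
$$|L_1(q)\cdots L_d(q)|=O\bigl(\|q\|^{r-\theta(d-r)}\bigr).$$
By Proposition \ref{Sub}, infinitely many lie in a proper rational subspace of $U$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Let $G$ be a graph with at least one edge. There is $c>0$, and for every $\varepsilon>0$ there is $c_\varepsilon$, such that for all $k\geq1$,
$$c\,k^{-\alpha(G)}\leq\diam\cC_k\leq c_\varepsilon\,k^{-\alpha(G)+\varepsilon}.$$
\end{thm}

\begin{proof}
The case $\alpha(G)=1$ is contained in Theorem \ref{shape}, so assume that $\beta=\alpha(G)-1>0$.

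\emph{Lower bound.} Let $U$ attain the minimum, with $d=\dim U$ and $r=\dim(U\cap R)$, so that $d-r=\beta r$. Write the vectors of $U$ as $\rho+\eta$, with $\rho\in U\cap R$ and $\eta\perp U\cap R$. The conditions
$$\|\rho\|\leq c_1k^\beta,\qquad\|\eta\|\leq\frac1{2k\sqrt n}$$
define a symmetric convex body in $U$ whose volume does not depend on $k$. If $c_1$ is large, Minkowski's theorem gives a nonzero integer point $q=\rho+\eta$ in it. Note that $\rho\neq0$, since $\|\eta\|<1$.

Let $z\in\Z^n$ with $\|z\|_\infty\leq k$. Then $|\ip\eta z|\leq1/2$ and $\ip qz$ is an integer, so $|\ip qz|\leq2|\ip\rho z|$. Consequently,
$$\ip qz\leq\ip qz^2\leq4\|\rho\|^2\|\pi z\|^2\leq c_2\|\rho\|^2Q(z).$$
Thus $q/(c_2\|\rho\|^2)$ belongs to $Y_k\subset\cP_k$. Its norm is at least $1/(c_2\|\rho\|)\geq k^{-\beta}/(c_1c_2)$. As $0\in\cP_k$, the lower bound follows.

\emph{Upper bound.} Fix $0<\gamma<\gamma'<1/\theta<\beta$. For $k\geq8$ put $\tau=k^{-\gamma}$ and
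$$B=\{x\in\R^n:\ \|\pi x\|\leq\tau,\ \|x-\pi x\|\leq k/8\}.$$
The points of $B$ have norm at most $k/4$, and the support function of $B$ is
$$H(y)=\max_{x\in B}\ip yx=\tau\|\pi y\|+\tfrac k8\dist(y,R)\geq\tau\|y\|.$$
Let $q$ be a nonzero integer vector. If $\|q\|\geq k^{\gamma'}$, then $H(q)\geq k^{\gamma'-\gamma}$. Otherwise Lemma \ref{dioph} gives $H(q)\geq\frac c8k^{1-\theta\gamma'}$. Both bounds tend to infinity. By Proposition \ref{Flat}, when $k$ is large every translate of $\frac14B$ contains an integer point.

Given $y\in Y_{k/4}$, choose $x\in B$ with $\ip yx=H(y)$, and an integer point $z\in\frac34x+\frac14B\subset B$. Then
$$\tfrac12\tau\|y\|\leq\tfrac12H(y)\leq\ip yz\leq Q(z)\leq c_3\tau^2.$$
So $\|y\|\leq2c_3k^{-\gamma}$. Since $\cP_k\subset2Y_{k/4}$, we get $\diam\cC_k=O(k^{-1-\gamma})$ for every $\gamma<\beta$.
\end{proof}

\subsection{Some properties of the exponent}

Recall that $G$ is \emph{nonsingular} if $A$ is invertible, and \emph{integral} if all its eigenvalues are integers.

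\begin{prop}
If $G$ is bipartite, nonsingular or integral, then $\alpha(G)=1$.
\end{prop}

\begin{proof}
We look for a nonzero rational vector in $R$. If $G$ is bipartite, let $s$ be $1$ on one part and $-1$ on the other. Then $s\circ u_a$ has eigenvalue $-\lambda_a$. So $R$ contains $2\sum_{\lambda_a>0}\lambda_a^2\,u_a\circ(s\circ u_a)$, whose $i$-th entry is $s_i(A^2)_{ii}=s_i\deg(v_i)$.

If $G$ is nonsingular, then $X_-^\perp=X_+$, so $R^\perp=\{z:D_zX_+\subset X_+\}$. This is a unital subalgebra of $(\R^n,\circ)$, hence it is spanned by indicator vectors, and $R$ is rational. If $G$ is integral, then $X_+$ and $X_-$ are rational, and so is $R$.
\end{proof}

The fact that the entries of $A$ are $0$ or $1$ puts a limit on the speed.

\begin{thm}\label{two}
For every graph with at least one edge, $\dim W\leq\dim R+n_+$, and
$$\alpha(G)\leq\frac{\dim W-1}{\dim R}\leq1+\frac{n_+-1}{\dim R}<2.$$
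\end{thm}

\begin{proof}
The identity $A\circ A=A$ can be written as
$$A_+\circ A_++A_-\circ A_-+A_-=2A_+\circ A_-+A_+.$$
For positive semidefinite matrices, the range of a sum is the sum of the ranges, and the range of an entrywise product is the product of the ranges. Taking ranges, we see that $X_+\circ X_+$ and $X_-\circ X_-$ lie in $R+X_+$. Therefore $W\subset R+X_+$, which is the first claim.

The space $W$ contains a nonzero nonnegative vector. So $U=W\cap\one^\perp$ is a rational space of dimension $\dim W-1$ which contains $R$. The remaining claims follow from this and \eqref{dimR}.
\end{proof}

\section{Examples}

\subsection{Two limit shapes}

\begin{exa}[Path]
For the path on three vertices, $\cC_1$ is the quadrilateral drawn in \cite[Section 5]{AA}. Here $Q(z)=\frac{\sqrt2}{16}(z_1-2z_2+z_3)^2$. The magnified cores decrease to the segment with endpoints $\pm\frac{\sqrt2}{16}(1,-2,1)$.
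\end{exa}

\begin{exa}[Complete graph]
For $K_n$ we have $Q(z)=c\sum_{i<j}(z_i-z_j)^2$, with $c=2(n-1)/n^3$. The limit is the permutohedron whose vertices are the permutations of $c(n-1,n-3,\dots,1-n)$. Indeed, its support function $c\sum_{i<j}|z_i-z_j|$ is at most $Q$ on $\Z^n$, and equals $Q$ on $\{0,1\}^n$, where its facet normals lie.
\end{exa}

\subsection{A graph with exponent $7/6$}

Take the octahedron on $a_1,a_2,a_3,b_1,b_2,b_3$, whose non-edges are the pairs $a_ib_i$. Add a vertex $c$ adjacent to $b_1,b_2,b_3$, and a vertex $d$ adjacent only to $c$. This graph comes from the construction of Kotlov and Lov\'asz \cite{KoL} of large twin-free graphs of given rank. Let $G_\ell$ be obtained by replacing its vertices with independent sets of twins, of the following sizes:
$$\begin{array}{cccccccc}
a_1&a_2&a_3&b_1&b_2&b_3&c&d\\\hline
1&4&1&5&1&3&\ell&1
\end{array}$$

\begin{thm}\label{seven}
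If $\ell\equiv3\pmod{70}$, then $\alpha(G_\ell)=7/6$. In particular, the graph $G_3$, which has $19$ vertices, satisfies $\diam\cC_k=k^{-7/6+o(1)}$.
\end{thm}

\begin{proof}
We will show that $R$ has dimension six and that its Galois conjugates have no nonzero vector in common.

\emph{Step 1: dimensions.} A row of $A$ of type $b_i$ is the sum of rows of types $a_i$ and $d$. Hence a vector of $X$ takes values $f_i$ on the class $a_i$, $f_i+f_5$ on $b_i$, $f_4$ on $c$, and $f_5$ on $d$. On the space of all such vectors, $A$ acts by
$$M=\begin{pmatrix}0&5&4&0&4\\6&0&4&0&8\\6&5&0&0&6\\5&1&3&0&10\\0&0&0&\ell&0\end{pmatrix},$$
whose characteristic polynomial is
$$\chi_\ell(\lambda)=\lambda^5-(74+10\ell)\lambda^3-(240+46\ell)\lambda^2+180\ell\lambda+812\ell.$$
So $M$ is invertible, and $f_1,\dots,f_5$ are coordinates on $X$. The roots are real, and Descartes' rule gives $n_+=2$.

A linear functional on $W$ is determined by its values at the vectors $f\circ f$, so we regard it as a quadratic form $\omega$ on $X$. Its value at $f\circ f'$ is the associated bilinear form $\omega(f,f')$. In this way $W^*$ is the span of the forms $f_i^2$, $(f_i+f_5)^2$, $f_4^2$ and $f_5^2$, with $i\leq3$. These are independent, so $\dim W=8$. Clearly $\dim R\leq2\cdot3$. Theorem \ref{two} now gives $\dim R=6$ and $\alpha(G_\ell)\leq7/6$.

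\emph{Step 2: the Galois group.} Modulo $5$ we have the factorization into irreducibles
$$\chi_\ell\equiv(\lambda-1)(\lambda^4+\lambda^3+2\lambda^2-\lambda-1).$$
The $2$-adic Newton polygon of $\chi_\ell$ has vertices $(0,2),(2,1),(5,0)$, so its irreducible factors over $\Q_2$ have degrees two and three. It follows that $\chi_\ell$ is irreducible over $\Q$, and that its Galois group contains a $4$-cycle and has order divisible by $60$. The group is therefore $S_5$.

\emph{Step 3: eigenvectors.} Modulo $7$, the polynomial $\chi_\ell$ has the simple roots $0,2,3,4,5$. By Hensel's lemma its splitting field embeds in $\Q_7$. The upper left $3\times3$ block of $M$ has characteristic polynomial $\lambda^3-74\lambda-240$, which has no root modulo $7$. Thus each root $\lambda$ of $\chi_\ell$ has a unique eigenvector $f^\lambda$ with $f_5^\lambda=1$, and by Cramer's rule its entries lie in $\Z_7$. The Galois group permutes these vectors. They are orthogonal for the form
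$$\sigma(f,f')=\Bigl(\sum_{i\leq3}f_i\Bigr)\Bigl(\sum_{i\leq3}f_i'\Bigr)-2\sum_{i\leq3}f_if_i'+2(f_4f_5'+f_5f_4'),$$
because $\sigma(Mf,f')$ is symmetric. Modulo $7$ they are as follows.
$$\begin{array}{c|ccccc}
\lambda&0&2&3&4&5\\\hline
f^\lambda&(5,4,1,0,1)&(3,3,2,3,1)&(6,2,1,1,1)&(4,1,0,6,1)&(5,1,4,4,1)\\
\sigma(f^\lambda,f^\lambda)&2&4&3&1&4
\end{array}$$

\emph{Step 4: the conjugates of $R$.} For a pair $I=\{\lambda,\mu\}$ of roots, let $N_I\subset W^*$ be the annihilator of the six products $f^\xi\circ f^{\xi'}$ with $\xi\in I$ and $\xi'\notin I$. We claim that
\begin{equation}\label{span}
\sum_IN_I=W^*.
\end{equation}
Put $h=f^\lambda-f^\mu$ and $g=\sigma(f^\mu,f^\mu)f^\lambda+\sigma(f^\lambda,f^\lambda)f^\mu$. Then $h_5=0$ and $\sigma(h,g)=0$. With $\{i,j,l\}=\{1,2,3\}$, define
$$\omega_I(f)=\sum_{i=1}^3h_jh_l(h_j+h_l-h_i)(g_5f_i-g_if_5)^2.$$
This form lies in $W^*$, and $\omega_I(g,\cdot)=0$. If $f'$ is one of the other three eigenvectors, then
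$$\omega_I(h,f')=g_5h_1h_2h_3\,\sigma(h,g_5f'-f_5'g)=0.$$
When $g_5\neq0$, the vectors $g,h$ span the same plane as $f^\lambda,f^\mu$, and so $\omega_I\in N_I$.

For the seven pairs below, $g_5\not\equiv0\pmod7$. Set $f_5=1$ and $(x,y,z)=(f_1-2,f_2-1,f_3-1)$. Up to nonzero factors, the forms $\omega_I$ reduce modulo $7$ to the following polynomials.
$$\begin{array}{c|l}
I&\text{reduction of }\omega_I\\\hline
\{0,3\}&p_1=z^2\\
\{4,5\}&p_2=y^2\\
\{0,2\}&p_3=2x^2+(z+2)^2\\
\{0,4\}&p_4=x^2+3(y-1)^2+(z+3)^2\\
\{3,4\}&p_5=(y-2)^2+(z-1)^2\\
\{2,5\}&p_6=(x-2)^2+3(y-1)^2+(z-2)^2\\
\{2,4\}&p_7=3(x+1)^2+(y+1)^2+(z+2)^2
\end{array}$$
Modulo $7$ and the span of $p_1,p_2$, we have
$$5p_3-3p_4+p_5=3,\qquad3p_3-2p_6+p_7=3z+5.$$
So the span of the $p_j$ contains $z^2,y^2,1,z$. Using $p_3,p_4,p_6$ in turn, it also contains $x^2,y,x$. Hence the seven forms $\omega_I$ are independent, and none of them involves $f_4$. The functional which sums the entries of a vector belongs to every $N_I$, by orthogonality of the eigenvectors of $A$, and its quadratic form contains the term $\ell f_4^2$. This proves \eqref{span}.

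\emph{Step 5: conclusion.} The space $R$ is annihilated by $N_I$, where $I$ is the pair of positive roots. By Step 2, a rational vector of $R$ is annihilated by every $N_I$, so it is zero by \eqref{span}. Therefore a rational space $U$ with $\dim(U\cap R)=r\geq1$ has dimension at least $r+1$. Since $r\leq6$, we get $\alpha(G_\ell)\geq7/6$.
\end{proof}

\subsection{Infinitely many exponents}

\begin{cor}
For every $m\geq1$ there is a graph $G$ with
$$1<\alpha(G)\leq1+\frac{5^m}{8^m-5^m}.$$
In particular, the replication exponent takes infinitely many values.
\end{cor}

\begin{proof}
Let $\ell\equiv3\pmod{70}$ be prime. Then $0$ is a multiple root of $\chi_\ell$ modulo $\ell$, while $\ell^2\nmid\chi_\ell(0)$. So $\ell$ ramifies in the splitting field $E_\ell$ of $\chi_\ell$. By Dirichlet's theorem we can thus choose such primes $\ell_1,\dots,\ell_m$ with no $E_{\ell_j}$ contained in the compositum of the previous ones. The Galois group of $\chi_{\ell_j}$ over that compositum is a nontrivial normal subgroup of $S_5$, so it is transitive on pairs of roots. By induction, the Galois group of $E_{\ell_1}\cdots E_{\ell_m}$ over $\Q$ is transitive on tuples $(I_1,\dots,I_m)$ of pairs.

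Let $G$ have adjacency matrix $A(G_{\ell_1})\otimes\cdots\otimes A(G_{\ell_m})$. Its rank is $5^m$. Its space $W$ is the tensor product of those of the factors, and has dimension $8^m$. If two product eigenvectors have eigenvalues of opposite signs, then the signs are opposite in some factor. Hence $R$ is annihilated by $N_{I_1}\otimes\cdots\otimes N_{I_m}$, where $I_j$ is the pair of positive roots of $\chi_{\ell_j}$. By \eqref{span}, the Galois conjugates of this space span $W^*$. So $R$ contains no nonzero rational vector, and $\alpha(G)>1$. Finally, Theorem \ref{two} gives $\dim R\geq8^m-5^m$, and with it the upper bound.
\end{proof}

\section{Conclusions and further questions}

The vertex energy was shown in \cite{AA} to be a stable payoff. We have seen that it is the only one which remains stable under all replications. The other payoffs disappear at a speed which depends on the position of the space $X_+\circ X_-$ relative to the integer lattice.

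We do not know which numbers in $[1,2)$ are replication exponents. Our results place their supremum between $7/6$ and $2$. Also, the constant $c_\varepsilon$ in Theorem \ref{main} is ineffective when $\alpha(G)>1$, because it comes from the subspace theorem. It would be interesting to know whether $\varepsilon$ can be removed, already for the graph $G_3$.

Finally, one may ask what replaces these results for the $p$-energy games of \cite{AA} with $p>1$. The direct analogue fails at $p=2$. That game is convex, so in every replica the core contains a payoff which gives nothing to any one prescribed vertex.

\end{document}
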